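# Optimal Adaptive Simultaneous Error Bars on a Randomly Shifted Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous error bars for a regression function on $[0,1]^d$ are constructed at the $M$ points of a grid with a random origin. The design density is unknown but bounded above and below, and the errors have bounded conditional variance. For large $n$, the coverage probability, taken over the data and the origin, is at least $1-\alpha$ uniformly over a Hölder ball of order $r>d/4$. Unlike intervals at fixed points, the bars shrink when the function has smoothness $s>r$. Their expected length is optimal up to constants, for every $M\le n$, among all placements that are independent of the data. It has the order available when $s$ is known for all $M\le n^{\gamma^*}$, where $\gamma^*$ is explicit and is positive for $s<2r$. No placement, even a data-dependent one, increases $\gamma^*$. As $r$ approaches $s$, this exponent passes through infinitely many phase transitions.

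*AMS subject classifications.* Primary 62G15; secondary 62G08, 62C20.

*Key words and phrases.* Adaptation, error bars, honest confidence sets, moment matching, nonparametric regression.

## 1. Motivation

An error bar on a regression smooth has to allow for noise and for bias. The noise can be assessed from residuals, but the bias depends on detail too fine for the smooth to resolve. Härdle and Marron (1991) combined the wild bootstrap with an oversmoothed pilot, and obtained simultaneous bars that are asymptotically valid for each fixed twice continuously differentiable function. They left two matters open. The number of groups of bars could not grow with the sample size. Also, their nominal 80% bars covered in only 50–65% of simulated samples in typical settings, a failure that they traced to the bias.

It is now known that no pilot can remove the second difficulty uniformly. Call a procedure *honest* if it keeps its level over a whole Hölder ball of order $r$. By the argument of Low (1997), an honest interval at a fixed point has expected length of order at least $n^{-r/(2r+d)}$, even when the true function is zero. Bands are subject to the same obstruction.

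Several ways around it have been developed. Giné and Nickl (2010), Hoffmann and Nickl (2011), Bull (2012), Chernozhukov, Chetverikov and Kato (2014) and Patschkowski and Rohde (2019) exclude deceptive functions from the model. Genovese and Wasserman (2008) cover a surrogate function. Wahba (1983) and Hall and Horowitz (2013) ask for coverage on average over locations, or at most locations. Robins and van der Vaart (2006) and Carpentier (2013) use $L_2$ and $L_p$ balls. The work closest to ours is that of Cai, Low and Ma (2014). Their bands may miss on a set of small measure, and adapt to smoothness between $r$ and $2r$.

Härdle and Marron chose finitely many bars, rather than a band, for ease of computation and analysis. We show that this choice has a statistical advantage. The origin of a plotting grid is arbitrary, so it can be drawn at random. Once that is done, polynomially many bars can cover the true function simultaneously, honestly and adaptively, with no function excluded from the ball.

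We determine the optimal length for every number of bars $M\le n$. At $M=1$ the familiar range $s\le 2r$ appears, and for large $M$ Low's obstruction returns. In between, the usual comparison of the zero function with a rough alternative can give the wrong exponent. A few tall bumps can be disguised as many short ones, and each even moment of their heights gives a different lower bound. The result also determines how the width of a band in the sense of Cai, Low and Ma depends on the measure of the set it may miss. To our knowledge that dependence was not known.

Section 2 gives the construction and the two main theorems. Section 3 finds the number of bars that can adapt and applies the result to the setting of Härdle and Marron. The proofs are in Section 4.

## 2. Error bars on a shifted grid

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\in[0,1]^d$ and $m(x)=E(Y\mid X=x)$. The Hölder ball $\Sigma(t,L)$ consists of the functions whose derivatives of orders $0,\dots,\lceil t\rceil-1$ are bounded by $L$, the highest ones being Hölder continuous with exponent $t+1-\lceil t\rceil$ and constant $L$. Fix $A\ge1$.

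**Assumption 1.** $X$ has a density $f$ with $A^{-1}\le f\le A$.

**Assumption 2.** $\operatorname{Var}(Y\mid X)\le A$.

**Assumption 3.** $r>d/4$, $0<\alpha<1/2$, and $M\le n$ is the $d$th power of a positive integer.

Write $\mathcal P(t,L)$ for the distributions that satisfy Assumptions 1 and 2 and have $m\in\Sigma(t,L)$.

Divide $[0,1]^d$ into $M$ congruent cubical cells. A *system of error bars* consists of a location $x_l$ in the $l$th cell and an interval $I_l$, for $l=1,\dots,M$. Both may depend on the data and on an independent randomization $\xi$. The placement is *blind* if the locations depend on $\xi$ only. The *length* of the system is $\Lambda=\max_l|I_l|$. The system is *honest* if
$$P\{m(x_l)\in I_l,\ l=1,\dots,M\}\ge1-\alpha \tag{2.1}$$
throughout $\mathcal P(r,L)$. We ask how small $E\Lambda$ can then be on $\mathcal P(s,L')$, where $s>r$.

To state the answer, put
$$\ell=\log 2M,\qquad w_0=(\ell/n)^{s/(2s+d)},\qquad M_*=n^{d/(4r+2d)}.$$
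The rate $w_0$ is the one available when $s$ and $L'$ are known. Throughout, $p$ is a positive even integer and $d_p=d(1-1/p)$. Let $\rho_p=\min(\rho_p',\rho_p'')$, where
$$\rho_p'=\Big(\frac{M^{2/p}}{n}\Big)^{r/(2r+d_p)},\qquad \rho_p''=\Big(\frac{M^{2/p+d_p/\{s(p-2)\}}}{n}\Big)^{s/(2s+d_p)},$$
and $\rho_2''=\infty$. The price of honesty is
$$\pi=\begin{cases}\sup_p\rho_p,& M\le M_*,\\[2pt] \{n^{-1}\log(2M/M_*)\}^{r/(2r+d)},& M>M_*,\end{cases}$$
and the optimal length will be $w=w(n,M)=w_0+\pi$.

The quantities $\rho_p$ have a simple interpretation. Put bumps of width $h$ and height $\pm\rho$ on a fraction $1/M$ of the domain, enough for one of them to meet a bar. The Hölder condition requires $\rho\lesssim h^r$. A function of smoothness $s$ may have bumps of height $h^s$ everywhere. These can reproduce all moments of the tall bumps below order $p$, provided that $\rho\lesssim u_{p-2}(h)$. The $p$th moment is lost in the noise if $\rho\lesssim v_p(h)$. Here
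$$u_p(h)=M^{1/p}h^s,\qquad v_p(h)=(nh^d)^{-1/2}(Mh^{d/2})^{1/p},\qquad u_0=\infty .$$
Solving for the points where these curves cross gives
$$\rho_p=\max_{h>0}\min\{h^r,\ u_{p-2}(h),\ v_p(h)\}. \tag{2.2}$$

This suggests a procedure that bounds the detail at each scale through an even moment, with the order of the moment selected from the data. Estimation of even norms and lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Carpentier (2013) used such estimates level by level, with one fixed order. Related effects of a composite null occur in tolerant testing [Canonne, Jain, Kamath and Li (2022)]. We also use the median of means of Nemirovsky and Yudin (1983).

**Local fits.** Fix an integer $S>r$, the largest smoothness to which the bars should adapt, and let $B=\lceil\log^2n\rceil$. Form $3B$ disjoint blocks of observations, with independent Poisson sizes of mean $n/(6B)$. Divide them into three *parts* of $B$ blocks each. If the sizes add up to more than $n$, set all the intervals to $\{0\}$.

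Let $h_j=2^{-j}$ and $\tau_j=(nh_j^d)^{-1/2}$. We use the levels $j_0\le j\le j_1$, where $h_{j_0}$ and $h_{j_1}$ are within a factor 2 of $n^{-1/(4S+2d)}$ and $n^{-2/(4r+d)}$, respectively.

For a dyadic cube $Q$ of side $h_j$, let $z(x)$ be a basis of the polynomials of degree less than $S$, orthonormal for the uniform distribution on $Q$. Put $\lambda=nh_j^d/(6B)$. For one block, let
$$\hat\Gamma=\lambda^{-1}\sum_{X_i\in Q}z(X_i)z(X_i)^T.$$
The *block fit* on $Q$ is the least squares polynomial if the smallest eigenvalue of $\hat\Gamma$ is at least $1/(2A)$, and zero otherwise. Let $m_j(x)$ be its expectation and let $D_j=m_j-m_{j-1}$.

A *$G$-fold split* of a part forms $G$ groups of $\lfloor B/G\rfloor$ blocks and averages the block fits within each group. This gives independent unbiased estimates $\hat m_j^{(g)}$ of $m_j$ and $\hat D_j^{(g)}=\hat m_j^{(g)}-\hat m_{j-1}^{(g)}$ of $D_j$, for $g=1,\dots,G$.

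**Step 1.** Split the first part with $G=\lceil16\log n\rceil$. *Accept* level $j$ if
$$\hat S_j=\max_Q\ \operatorname{med}_g\ \sup_Q|\hat D_j^{(g)}|\le2\kappa_1\tau_j\sqrt{\log n},$$
where $Q$ runs over the dyadic cubes of side $h_j$.

**Step 2.** For each $p\le B$, split the second part with $G=p$ and put
$$T_{jp}=\int\prod_{g=1}^p\hat D_j^{(g)}(x)\,dx,\qquad \nu_{jp}=\sqrt p\,\tau_jh_j^{d/(2p)}.$$
For an accepted level let
$$\hat\omega_j=\min\Big\{h_j^r,\ \min_{p\le B}M^{1/p}\big(|T_{jp}|^{1/p}+\nu_{jp}\big)\Big\}. \tag{2.3}$$
For any other level let $\hat\omega_j=h_j^r$. Choose $\hat\imath\in[j_0,j_1]$ to minimize
$$\hat V_i=\tau_i\sqrt\ell+\sum_{j=i+1}^{j_1}\hat\omega_j+h_{j_1}^r. \tag{2.4}$$

**Step 3.** Split the third part with $G=\lceil4\log(4M/\alpha)\rceil$ and let $\tilde m(x)=\operatorname{med}_g\hat m_{\hat\imath}^{(g)}(x)$. Independently of everything else, draw locations so that each $x_l$ is uniform on its cell. Their joint law is arbitrary, so one random shift of a regular grid suffices. The bars are
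$$I_l=\big[\tilde m(x_l)-\kappa_2\hat V_{\hat\imath},\ \tilde m(x_l)+\kappa_2\hat V_{\hat\imath}\big].$$

**Theorem 1.** *Under Assumptions 1–3 there are constants $\kappa_1,\kappa_2,n_0$, depending only on $d,r,S,A,L,\alpha$, such that these bars are honest for $n\ge n_0$. Moreover, for every $s\in(r,S]$ and $L'>0$ there are $C$ and $n_1$, not depending on $M$, such that for $n\ge n_1$ the bars satisfy (2.1) and*
$$E\Lambda\le C\,w(n,M)$$
*throughout $\mathcal P(s,L')$.*

The procedure uses neither $s$ nor $L'$. The next result shows that knowing them would not improve the order of the length.

**Theorem 2.** *Let Assumption 3 hold, and let $s>r$ and $L,L'>0$. There are positive constants $c,C,n_0$, not depending on $M$, such that for $n\ge n_0$ every honest system with blind placement satisfies*
$$\sup_{\mathcal P(r,L)\cap\mathcal P(s,L')}E\Lambda\ge c\,w(n,M).$$
*If $\pi\ge Cw_0$, the same bound holds for every honest system, whatever its placement. Both statements remain true if the design is known to be uniform and the errors to be standard normal.*

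## 3. The number of bars and an application

We first ask when the price of honesty is no larger than $w_0$. Define
$$\gamma_p'=\frac{d\{s-p(s-r)\}}{2r(2s+d)},\qquad \gamma_p''=\frac{sd(p-2)}{(2s+d)\{2s(p-2)+d(p-1)\}}\quad(p\ge4),$$
and $\gamma_2''=-\infty$. For $M=n^\gamma$, direct calculation shows that
$$\rho_p'\le n^{-s/(2s+d)}\iff\gamma\le\gamma_p',\qquad \rho_p''\le n^{-s/(2s+d)}\iff\gamma\le\gamma_p''. \tag{3.1}$$
The sequence $\gamma_p'$ decreases to $-\infty$, while $\gamma_p''$ increases to $\gamma_\infty=sd/(2s+d)^2$. Put
$$\gamma^*=\min_p\max(\gamma_p',\gamma_p'').$$
Since $\gamma^*\le\gamma_2'<d/(4r+2d)$, the theorems and (3.1) give the following.

**Corollary 1.** *In the setting of Theorem 1, honest bars attain the order $w_0$ on $\mathcal P(s,L')$ for all $M\le n^{\gamma^*}$. If $\gamma>\gamma^*$, there is $\varepsilon>0$ such that, for large $n$ and $M\ge n^\gamma$, every honest system has worst-case expected length at least $n^\varepsilon w_0$ on $\mathcal P(s,L')$. The exponent $\gamma^*$ is positive exactly when $s<2r$.*

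Testing the zero function against rough alternatives gives only the constraint $\gamma\le\gamma_2'$. When $r$ is close to $s$, higher moments impose a stricter one. As $r\uparrow s$, the minimizing $p$ tends to infinity. The exponent $\gamma^*$ then rises to $\gamma_\infty$ through infinitely many plateaus $\gamma_p''$, on each of which it does not depend on $r$.

Table 1 shows the first of these transitions for a twice differentiable curve, the case in the examples of Härdle and Marron.

**Table 1.** *The exponent $\gamma^*$ for $d=1$ and $s=2$*

| Range of $r$ | $\gamma^*$ | Decisive moment $p$ |
|---|---|---|
| $[1,\ 11/7]$ | $(r-1)/(5r)$ | 2 |
| $[11/7,\ 11/6]$ | $4/55$ | 4 |
| $[11/6,\ 63/34]$ | $(2r-3)/(5r)$ | 4 |
| $[63/34,\ 21/11]$ | $8/105$ | 6 |
| $r\uparrow2$ | $\to2/25$ | $\to\infty$ |

Now fix $\gamma<2/25$ and run the procedure with $S=2$, $L=1$ and $r$ sufficiently close to 2. For all $M\le n^\gamma$, the bars have expected length $O\{(n^{-1}\log2M)^{2/5}\}$ and level at least $1-\alpha$. This holds uniformly over each ball $\Sigma(2,L')$ once $n$ is large. Thus the number of bars may grow polynomially, and the bias is accounted for, with no undersmoothing and no known bound on $m''$.

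The theorems also apply to bands that may miss on a small set.

**Corollary 2.** *Let $d/4<r<s$, $0<\alpha<1/2$ and $2^d/n\le\delta\le(1-2\alpha)/4$. Consider bands which, throughout $\mathcal P(r,L)$, contain $m(x)$ outside a set of measure at most $\delta$ with probability at least $1-\alpha$. For large $n$, their minimax expected maximal width over $\mathcal P(r,L)\cap\mathcal P(s,L')$ is of order $w(n,1/\delta)$.*

These results have some limits. The probability in (2.1) includes the random shift, so it says nothing about a prespecified location, or one picked after seeing the data. The coverage is conservative rather than exact, and no attempt has been made to obtain constants suitable for small samples. The case $r\le d/4$ is not treated. We also leave open whether data-dependent placement can improve on $w_0$ when $\pi<Cw_0$.

## 4. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ or $M$, and $n$ is taken sufficiently large. In the proof of coverage they depend only on $d,r,S,A,L,\alpha$. Norms refer to Lebesgue measure on $[0,1]^d$.

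**Proof of Theorem 1.** The block sizes exceed $n$ in total with probability at most $e^{-cn}$. We may therefore analyze the procedure as if the sample were unlimited. Each block is then a Poisson process, and fits on disjoint cubes are independent. The proof rests on four lemmas.

**Lemma 1.** *Let $m\in\Sigma(t,L')$, with $r\le t\le S$. For $n$ larger than a threshold depending on $t$ and $L'$, and for all levels $j$, dyadic cubes $Q$ of side $h_j$ and $G\le B$,*
$$\|m_j-m\|_\infty\le C(1+L')h_j^t,\qquad E\sup_Q|\hat m_j^{(g)}-m_j|^2\le CG\tau_j^2,$$
*where $C$ depends only on $d,S,A$.*

**Proof.** Let $P_Q$ be a Taylor polynomial of $m$, so that $|m-P_Q|\le CL'h_j^t\le1$ on $Q$. Let $\mathcal G$ be the event that the eigenvalue condition holds. All eigenvalues of $\Gamma=E\hat\Gamma$ are at least $1/A$, and $\lambda\ge n^c$ because $r>d/4$. By Bernstein's inequality, $P(\mathcal G^c)\le Ce^{-c\lambda}$, which is smaller than any power of $1/n$.

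The block fit equals
$$(P_Q+z^T\hat\Gamma^{-1}\hat a)1_{\mathcal G},\qquad \hat a=\lambda^{-1}\sum_{X_i\in Q}z(X_i)\{Y_i-P_Q(X_i)\}.$$
Given the design, the mean of $\hat a$ is bounded by $CL'h_j^tN_Q/\lambda$, where the number $N_Q$ of points in $Q$ has mean at most $A\lambda$. This gives the first bound.

Both on $\mathcal G$ and on its complement,
$$|\hat\Gamma^{-1}\hat a\,1_{\mathcal G}-\Gamma^{-1}E\hat a|\le C\big(|\hat a-E\hat a|+\|\hat\Gamma-\Gamma\|\big).$$
The right side has second moment at most $C/\lambda$. Hence the coefficient vector of a block fit has total variance at most $CB\tau_j^2$. Averaging over $\lfloor B/G\rfloor\ge B/(2G)$ blocks gives the second bound. □

In particular,
$$\|m_j-m\|_\infty\le Ch_j^r \tag{4.1}$$
on $\mathcal P(r,L)$. Since $h_j\le n^{-c}$, the same inequality holds on $\mathcal P(s,L')$ for large $n$. The coverage argument uses only (4.1) and the variance bound, so it applies to both classes.

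Suppose that each of $G$ independent variables lies in a given interval with probability at least $7/8$. By Hoeffding's inequality, their median lies in it with probability at least $1-e^{-G/4}$. Together with Lemma 1 and Chebyshev's inequality, this shows that for a suitable $\kappa_1\ge1$ the event
$$\mathcal S=\big\{\,|\hat S_j-\|D_j\|_\infty|\le\kappa_1\tau_j\sqrt{\log n}\ \text{ for all }j\,\big\}$$
has probability at least $1-n^{-2}$.

In Lemmas 2 and 3 we condition on the first part of the data and assume $\mathcal S$. Define $\omega_j$ and $V_i$ as in Step 2, with $\|D_j\|_p$ in place of $|T_{jp}|^{1/p}$. These quantities are now nonrandom. Put $V=\min_iV_i$.

**Lemma 2.** *We have $E\hat V_{\hat\imath}\le CV$. With probability at least $1-\alpha/4$, also $V_{\hat\imath}\le C\hat V_{\hat\imath}$.*

**Proof.** Fix an accepted level $j$. Independence of the groups gives $ET_{jp}=\|D_j\|_p^p$. The contributions to $T_{jp}$ from the dyadic cubes of side $h_{j-1}$ are independent. By the Cauchy–Schwarz inequality on each cube and Lemma 1,
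$$\operatorname{Var}T_{jp}\le h_{j-1}^d\int(D_j^2+Cp\tau_j^2)^p\le C^p\big(h_j^d\|D_j\|_\infty^p\|D_j\|_p^p+\nu_{jp}^{2p}\big).$$
Acceptance implies $\|D_j\|_\infty\le3\kappa_1\tau_j\sqrt{\log n}$. Also $\log n\le C\log h_j^{-d}\le Cph_j^{-d/p}$. Hence $h_j^d\|D_j\|_\infty^p\le C^p\nu_{jp}^p$, and
$$\operatorname{Var}T_{jp}\le C^p\nu_{jp}^p\big(\|D_j\|_p^p+\nu_{jp}^p\big). \tag{4.2}$$
Jensen's inequality now gives $E|T_{jp}|^{1/p}\le C(\|D_j\|_p+\nu_{jp})$, so $E\hat\omega_j\le C\omega_j$. Evaluating (2.4) at the minimizer of $V_i$ proves the first assertion.

By Markov's inequality, $\hat V_{\hat\imath}\le y$ with probability at least $1-\alpha/8$, where $y=8CV/\alpha$. For $\kappa\ge2$ put
$$W=\sum M^{1/p}\Big(\|D_j\|_p-\kappa|T_{jp}|^{1/p}-\kappa\nu_{jp}\Big)_+,$$
where the sum is over accepted $j$ and $p\le B$ with $M^{1/p}\nu_{jp}\le y$.

A term of $W$ vanishes unless $\zeta=\|D_j\|_p/\nu_{jp}>\kappa$ and $|T_{jp}|\le\|D_j\|_p^p/2$. When $\zeta>\kappa$, the latter event has probability at most $(C/\zeta)^p$ by (4.2). For $\kappa\ge 2C$, the mean of the term is therefore at most
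$$M^{1/p}\nu_{jp}\,C(C/\kappa)^{p-1}.$$
For fixed $p$, the numbers $\nu_{jp}$ increase in $j$ with ratio at least $2^{d/4}$. Summing first over $j$ and then over $p$ gives $EW\le Cy/\kappa$. Choose $\kappa$ so that $W\le V/2$ with probability at least $1-\alpha/8$.

On the intersection of the two events, every order $p$ selected in (2.3) at a level $j>\hat\imath$ satisfies $M^{1/p}\nu_{jp}\le y$. Consequently
$$V_{\hat\imath}\le(\kappa+1)\hat V_{\hat\imath}+W\le(\kappa+1)\hat V_{\hat\imath}+V_{\hat\imath}/2,$$
which proves the second assertion. □

**Lemma 3.** *For each $i$, the set $F_i=\{x:|m(x)-m_i(x)|>CV_i\}$ has measure at most $\alpha/(4M)$.*

**Proof.** Write $m-m_i=\sum_{j=i+1}^{j_1}D_j+(m-m_{j_1})$. By (4.1), the last term and the levels with $\omega_j=h_j^r$ contribute at most $CV_i$ everywhere.

Group the remaining levels by the order $p$ at which the minimum defining $\omega_j$ is attained. Let $H_p$ and $\Omega_p$ be the sums of $D_j$ and of $\omega_j$ over the $p$th group. Minkowski's inequality gives $\|H_p\|_p\le M^{-1/p}\Omega_p$. The set $\{|H_p|>\kappa\Omega_p\}$ therefore has measure at most $\kappa^{-p}/M$. Take $\kappa$ so large that $\sum_p\kappa^{-p}\le\alpha/4$, and use $\sum_p\Omega_p\le V_i$. □

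We can now prove coverage. The Poisson overflow and $\mathcal S^c$ together have probability at most $\alpha/4$. The locations are independent of $\hat\imath$ and uniform on their cells, so by Lemma 3
$$\sum_lP(x_l\in F_{\hat\imath})=M\,E|F_{\hat\imath}|\le\alpha/4 .$$
Given $\hat\imath$ and the locations, the bound for medians gives
$$P\big\{|\tilde m(x_l)-m_{\hat\imath}(x_l)|>C\tau_{\hat\imath}\sqrt\ell\,\big\}\le\alpha/(4M)$$
for each $l$. Combining these facts with Lemma 2, with probability at least $1-\alpha$ we have
$$\max_l|\tilde m(x_l)-m(x_l)|\le CV_{\hat\imath}\le\kappa_2\hat V_{\hat\imath}.$$

We turn to the length on $\mathcal P(s,L')$. Constants may now depend on $s$ and $L'$. Put $\bar h=(\ell/n)^{1/(2s+d)}$, so that $w_0=\bar h^s$. Choose $i\in[j_0,j_1]$ with $h_i$ a sufficiently small constant multiple of $\bar h$, up to rounding. For $j>i$, Lemma 1 gives
$$\|D_j\|_\infty\le Ch_j^s\le\tau_j\sqrt{\log n}.$$
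All these levels are accepted on $\mathcal S$. On $\mathcal S^c$ we use $\hat V_{\hat\imath}\le\hat V_{j_1}\le C$. Since $M^{1/p}\nu_{jp}=\sqrt p\,v_p(h_j)$, Lemma 2 yields
$$E\Lambda\le C\Big\{w_0+n^{-2r/(4r+d)}+\sum_{h\le\bar h}\psi(h)\Big\},\qquad \psi(h)=\min\Big[h^r,\ \min_{p\le B}\{u_p(h)+\sqrt p\,v_p(h)\}\Big].$$
Here and below, sums over $h$ run over powers of 2. As $n^{-2r/(4r+d)}\le C\pi$, the next lemma completes the proof.

**Lemma 4.** *We have $\sum_{h\le\bar h}\psi(h)\le Cw$. There is also $p_0=p_0(d,r,s)$ such that, for $M\le M_*$,*
$$\pi\le C\Big(w_0+\max_{p\le p_0}\rho_p\Big). \tag{4.3}$$

**Proof.** Write $\beta=s/(2s+d)$ and suppose first that $M\le M_*$. We have $v_p(h)\ge u_p(h)$ exactly when $h\le\eta_p=n^{-1/(2s+d_p)}$. The numbers $\eta_p$ increase to $n^{-1/(2s+d)}$. Put $\eta_0=0$.

For $\eta_{p-2}<h\le\eta_p$, using the orders $p$ and $p-2$ gives
$$\psi(h)\le(1+\sqrt p)\min\{h^r,u_{p-2}(h),v_p(h)\}.$$
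This minimum decays geometrically on both sides of its maximizer. By (2.2), for any fixed even $p_0$ the scales $h\le\eta_{p_0}$ contribute at most $C\max_{p\le p_0}\rho_p$. It remains to treat the scales $\eta_{p_0}<h\le\bar h$ and the terms $\rho_p$ with $p>p_0$.

Fix an even $p_1>\max\{2,s/(s-r)\}$ and a number $\gamma_1\in(\gamma_{p_1}'',\gamma_\infty)$. We shall take $p_0\ge p_1$ large enough for both of the following cases.

*Case 1: $n^{\gamma_1}<M\le M_*$.* Since $\gamma_{p_1}'<0$ and $\gamma_{p_1}''<\gamma_1$, (3.1) shows that $\rho_{p_1}\ge n^{-\beta+\varepsilon}$ for some $\varepsilon=\varepsilon(d,r,s)>0$. On the remaining scales,
$$v_{p_0}(h)\le u_{p_0}(h)\le n^{1/p_0}w_0 .$$
For $p>p_0$, comparison at $h=\eta_p$ in (2.2) gives $\rho_p\le u_{p-2}(\eta_p)\le n^{1/p_0-\beta}$. If $p_0>2/\varepsilon$, these terms $\rho_p$, and the sum over the $O(\log n)$ remaining scales, are at most $C\rho_{p_1}$.

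*Case 2: $M\le n^{\gamma_1}$.* For large $p_0$ we have $\gamma_p''>\gamma_1$ whenever $p>p_0$, so that $\rho_p\le n^{-\beta}\le Cw_0$.

Write a remaining scale as $h=\bar he^{-t}$. Then $0\le t\le\delta\log n$, where $\delta$ can be made arbitrarily small by enlarging $p_0$. For $s'\in(r,s)$, let $p$ be the smallest even integer not less than $\ell/\{s'(1+t)\}$. Then $p\le C\ell\le B$, and
$$u_p(h)\le Cw_0e^{-(s-s')t},\qquad \sqrt p\,v_p(h)\le Cw_0e^{dt/2}(Mh^{d/2})^{1/p}.$$
Furthermore,
$$-\log(Mh^{d/2})\ge\Big\{\frac d{4s+2d}-\gamma_1-o(1)\Big\}\log n,\qquad p(1+t)\le\Big\{\frac{\gamma_1}{s'}+2\delta+o(1)\Big\}\log n .$$
The inequality $\gamma_1<\gamma_\infty$ is equivalent to $d/(4s+2d)-\gamma_1>d\gamma_1/(2s)$. Taking $s'$ close to $s$ and $\delta$ small, we obtain
$$(Mh^{d/2})^{1/p}\le e^{-(d/2+\varepsilon')t}$$
for some $\varepsilon'>0$. Thus $\psi(h)\le Cw_0e^{-ct}$, and the sum over these scales is at most $Cw_0$. This proves both assertions for $M\le M_*$.

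Finally let $M>M_*$. Put $\ell_*=\log(2M/M_*)$ and $\tilde h=(\ell_*/n)^{1/(2r+d)}$, so that $\pi=\tilde h^r$. The scales $h\le\tilde h$ contribute at most $C\pi$.

For the other scales, take the smallest even $p\ge p_2+\ell_*$, where $p_2$ is a large constant. Since $s>r$,
$$\sum_{h\le\bar h}u_p(h)\le Cn^{1/p_2}w_0\le C\pi .$$
Also $p\le C\ell_*$ and $M\tilde h^{d/2}\le e^{C\ell_*}$, so $\sqrt p\,v_p(\tilde h)\le C\pi$. As $v_p$ decreases at least as fast as $h^{-d/4}$, we get $\sum_{h>\tilde h}\sqrt p\,v_p(h)\le C\pi$. □

This completes the proof of Theorem 1. □

**Proof of Theorem 2.** Take a uniform design and standard normal errors. Fix $\varepsilon>0$ small in terms of $1-2\alpha$, and an integer $R\ge2d/\varepsilon$.

For a scale $h\le1$ and $k=1,\dots,R$, let $\mathcal Q_k$ be the lattice of cubes of side $h$, shifted by $kh/R$ in every coordinate. Only the cubes that meet $[0,1]^d$ are retained. Let $\varphi$ be a smooth function supported in $(0,1)^d$, with $0\le\varphi\le1$, that equals 1 on the *core* $[1/(2R),1-1/(2R)]^d$. Write $\varphi_Q$ for its copy on the cube $Q$. We use functions
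$$m=\sum_{k=1}^R\sum_{Q\in\mathcal Q_k}\theta_Q\varphi_Q .$$
If all $|\theta_Q|\le\kappa h^t$, then $m\in\Sigma(t,C\kappa)$.

A given point lies outside the cores of at most $d$ lattices. Call $k$ *good* if at least half of the bar locations lie in cores of $\mathcal Q_k$. Whatever the locations, a fraction at least $1-\varepsilon$ of the indices $k$ is good. A cube of side $h$ meets at most $C(1+Mh^d)$ cells. Hence, for good $k$, the number of distinct cores containing a location is at least
$$\max(1,cM'),\qquad M'=\min(M,h^{-d}). \tag{4.4}$$

Every scale used below satisfies $nh^d\ge n^c$. With probability tending to one, therefore,
$$e_Q=\sum_i\varphi_Q(X_i)^2\le2nh^d\quad\text{for all }Q.$$
We work on this event, at a cost of $o(1)$ in all probabilities.

*The bound $cw_0$ for blind placement.* Take $h=\bar h$ and $a=\kappa\bar h^s$, with $\kappa$ small. Choose $k$ uniformly at random. Give the cubes of $\mathcal Q_k$ independent, equally likely coefficients $\pm a$, and set the other coefficients to zero. Then $m\in\Sigma(r,L)\cap\Sigma(s,L')$. Since the placement is blind, $k$ is good with probability at least $1-\varepsilon$.

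If the bars cover and $\Lambda<2a$, they identify the sign in every core that contains a location. Given a good $k$, the design and $\xi$, the probability of identifying all these signs is at most
$$\Phi(\kappa\sqrt{2\ell})^{\max(1,cM')}.$$
Here $M'\ge M^c$. For small $\kappa$ the display is at most $1/2+\varepsilon$ for all $M$. Indeed, for bounded $M$ its base is close to $1/2$, and for large $M$ we have $1-\Phi(\kappa\sqrt{2\ell})\ge cM^{-C\kappa^2}$. Thus
$$P(\Lambda<2a)\le\alpha+\tfrac12+2\varepsilon+o(1),$$
which is bounded away from 1. It follows that $\sup E\Lambda\ge cw_0$.

It remains to prove $\sup E\Lambda\ge c\pi$ for arbitrary placement when $\pi\ge Cw_0$, with $C$ large.

*Two priors.* Let $\rho>0$ and $q\in(0,1]$. We construct symmetric distributions $\mu_0$ and $\mu_1$ with three properties:

1. $\mu_0$ is supported on $[-a,a]$, where $Ra\le\rho/8$.
2. $\mu_1$ gives mass $q$ to $\{-\rho,\rho\}$ and the remaining mass to $[-a,a]$.
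3. Their $j$th moments differ by $\Delta_j$, where $\Delta_j=0$ for $j<p$ and $|\Delta_j|\le Cq\rho^j$ for $j\ge p$.

For $p=2$, take $a=0$ and $\mu_0=\delta_0$.

For $p\ge4$, let $\mu_0$ be uniform on $[-a,a]$, with $a\le\rho$. Let $H$ be the even polynomial of degree at most $p-2$ determined by
$$\tfrac12\int_{-1}^1t^jH(t)\,dt=q(\rho/a)^j,\qquad j=0,2,\dots,p-2 .$$
This linear system is invertible, so $|H|\le C_pq(\rho/a)^{p-2}$ on $[-1,1]$. Choose
$$a=\rho(C_pq)^{1/(p-2)}. \tag{4.5}$$
Then $|H|\le1$, and $Ra\le\rho/8$ provided that $q$ is below a constant. Put
$$\mu_1(dt)=\tfrac q2(\delta_\rho+\delta_{-\rho})(dt)+\{1-H(t/a)\}\mu_0(dt).$$
The moments below order $p$ agree. For $j\ge p$ we have $|\Delta_j|\le q\rho^j+a^j\le(1+C_p)q\rho^j$.

Let $P_0$ be the joint law when all coefficients are drawn independently from $\mu_0$. Let $P_k$ be the law when those of $\mathcal Q_k$ are drawn from $\mu_1$ instead. Put $\vartheta=2\rho^2nh^d$.

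*Distance between the laws.* Condition on the design and on the coefficients outside $\mathcal Q_k$. The cubes of $\mathcal Q_k$ then give independent experiments, each equivalent to observing $N(\theta_Q\sqrt{e_Q},1)$. Let $g_0$ and $g_1$ be the two mixture densities for one cube, and let $\phi$ be the standard normal density. Symmetry gives $g_0\ge\phi\,e^{-a^2e_Q/2}$, and the Hermite expansion gives
$$\int(g_1-g_0)^2/\phi=\sum_j\Delta_j^2e_Q^j/j!\,.$$
In our applications either $a=0$ or $\vartheta\le1$. The sum of the chi-squared divergences over the cubes is then at most
$$\chi=Ch^{-d}q^2\sum_{j\ge p}\vartheta^j/j!\,. \tag{4.6}$$
By Pinsker's inequality, the laws of the data under $P_0$ and $P_k$ are within $\sqrt\chi+o(1)$ in total variation.

*Consequence for the bars.* Let $\mathcal E$ be the event that all bars are contained in $(-\rho/2,\rho/2)$, and let $\mathcal E_k=\mathcal E\cap\{k\text{ is good}\}$. These events are determined by the data and $\xi$.

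Under $P_k$, condition on the data, on $\xi$ and on the coefficients of the other lattices. The coefficients of $\mathcal Q_k$ remain independent. The likelihood of one of them has the form $\exp(\theta Z_Q-\theta^2e_Q/2)$. By symmetry of $\mu_1$, the posterior probability that $|\theta_Q|=\rho$ is
$$\frac{q\,e^{-\rho^2e_Q/2}\cosh(\rho Z_Q)}{\int e^{-t^2e_Q/2}\cosh(tZ_Q)\,\mu_1(dt)}\ge qe^{-\vartheta/2}.$$
On $\mathcal E$, a bar located in the core of such a cube misses $m$.

Suppose that $q=1$, or that $qe^{-\vartheta/2}M'\ge C_1$ for a large constant $C_1$. By (4.4), the conditional probability of coverage on $\mathcal E_k$ is then at most $\varepsilon$. If all functions in the supports of the priors lie in $\Sigma(r,L)$, honesty gives $P_k(\mathcal E_k)\le\alpha+\varepsilon+o(1)$. If also $\chi\le\varepsilon^2$, then
$$(1-\varepsilon)P_0(\mathcal E)\le R^{-1}\sum_kP_0(\mathcal E_k)\le\alpha+2\varepsilon+o(1).$$
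Under $P_0$ we have $|m|\le\rho/8$, so coverage together with $\Lambda<\rho/4$ implies $\mathcal E$. Hence
$$P_0(\Lambda<\rho/4)\le\alpha+\frac{\alpha+2\varepsilon}{1-\varepsilon}+o(1),$$
which is bounded away from 1. Provided that the functions drawn under $P_0$ also lie in $\Sigma(s,L')$, we conclude that $\sup E\Lambda\ge c\rho$. It remains to choose the parameters.

*Parameters for $M\le M_*$.* By (4.3) and $\pi\ge Cw_0$, we have $\pi\le C\rho_p$ for the smallest $p$ that maximizes $\rho_p$ over $p\le p_0$. If $p\ge4$, we may assume that $M$ exceeds any given constant, because $\rho_p''\le Cw_0$ for bounded $M$.

Let $h$ be the maximizer in (2.2). Then $h^r\ge\rho_p\ge\rho_2\ge n^{-2r/(4r+d)}$, so $nh^d\ge n^c$. We claim that
$$Mh^{d/2}\le1 .$$
For $p=2$ this follows from $h=\rho_2^{1/r}\le n^{-1/(2r+d)}$. For $p\ge4$, the opposite inequality would give $v_p(h)\le v_2(h)$ and hence $\rho_p\le\rho_2$, contrary to the choice of $p$. In particular, $M'=M$.

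Take $\rho=\kappa\rho_p$ and $q=\min(1,2C_1/M)$, with $\kappa$ small. The three constraints in (2.2) now give what is needed:

- From $\rho\le\kappa h^r$, all the functions lie in $\Sigma(r,L)$.
- For $p\ge4$, the bound $\rho\le\kappa u_{p-2}(h)$ and (4.5) give $a\le C\kappa h^s$. So the functions drawn under $P_0$ lie in $\Sigma(s,L')$. For $p=2$ they are zero.
- From $\rho\le\kappa v_p(h)$ we get $\vartheta\le2\kappa^2(Mh^{d/2})^{2/p}\le1$, and (4.6) gives $\chi\le C\kappa^{2p}\le\varepsilon^2$.

Thus $\sup E\Lambda\ge c\pi$.

*Parameters for $M>M_*$.* Take $p=2$, $h=\tilde h$ and $\rho=\kappa\tilde h^r=\kappa\pi$, so that $\vartheta=2\kappa^2\ell_*$. Put $q=C_1e^{\vartheta/2}/M'$. Since $M'\ge M_*$ and $\ell_*\le2\log n$, we have $q<1$ for small $\kappa$. By (4.6),
$$\chi\le Ch^{-d}(M')^{-2}\vartheta^2e^{2\vartheta}.$$
If $M'=M$, then $h^{-d}\le CM_*^2$ gives
$$\chi\le C\kappa^4\ell_*^2e^{(4\kappa^2-2)\ell_*}\le C\kappa^4 .$$
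If $M'=h^{-d}$, then $\chi\le Ch^d\vartheta^2e^{2\vartheta}\to0$ for small $\kappa$. In both cases $\chi\le\varepsilon^2$, and again $\sup E\Lambda\ge c\pi$. □

**Proof of Corollary 2.** Multiplying $M$ by a bounded factor changes $w(n,M)$ by a bounded factor. This is also true across $M_*$, where both expressions for $\pi$ have order $n^{-r/(2r+d)}$.

For the upper bound, let $M$ be the smallest $d$th power not less than $1/\delta$. Apply Theorem 1 with $S\ge s$, with $\alpha/2$ in place of $\alpha$, and with independent locations. The bars are sections of the band $\tilde m\pm\kappa_2\hat V_{\hat\imath}$. If this band misses on a set $F$, the conditional probability that all bars cover is at most $e^{-M|F|}$. Hence
$$P(|F|>1/M)\le\frac{\alpha/2}{1-e^{-1}}\le\alpha .$$

For the lower bound, let $M$ be the largest $d$th power not exceeding $(1-2\alpha)/(4\delta)$. Evaluating any admissible band on a randomly shifted grid gives bars with blind placement and error probability at most
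$$\alpha+M\delta\le\alpha+(1-2\alpha)/4<1/2 .$$
Theorem 2 applies to these bars. □
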